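# A Maximally Efficient Operator for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which robust stochastic operator is maximally efficient, with efficiency measured by the probability of misclassifying an optimal action. It is the deterministic operator with coefficient one. Run along a single trajectory, it attains exactly the best error exponent of any consistent procedure, model-based ones included, whenever the smallest action gap is below an explicit polynomial threshold. No other fixed distribution of the coefficient has this property. A random coefficient with mean one has exponent zero. The Bellman operator, the consistent Bellman operator and every operator with mean below one can fall short by an arbitrarily large factor.

## 1 Introduction

Value-based reinforcement learning (RL) keeps a table of action values, revises one entry after each observed transition, and finally acts greedily. $Q$-learning [20] takes its revisions from the Bellman operator. Since only the greedy actions matter, many other operators could serve, and they need not make equally good use of the data.

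The choice matters most when the *action gap* between optimal and suboptimal actions is small [9]. Building on advantage learning [4], Bellemare et al. [5] showed that one can subtract $\beta[V(x)-Q(x,a)]$ from the Bellman operator, for any $\beta\in[0,1)$, and so widen the gap without losing optimality. They asked how such operators compare in the probability of misclassifying the optimal action. They also asked whether a Markov decision process (MDP) has a maximally efficient operator, and whether an agent gains by searching for it.

Lu, Squillante and Wu [18] replaced $\beta$ by independent random coefficients with means in $[0,1]$, obtaining the *robust stochastic operators*. They argued in favor of variable coefficients and reported their best results for the uniform distribution on $[0,2)$. They recast maximal efficiency as an optimization over sequences of distributions, which they left open.

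We solve this problem for small action gaps. After $k$ transitions, every consistent procedure errs with probability at least $e^{-kI^*-o(k)}$, where $I^*$ is the divergence to the nearest problem that calls for a different policy. We show that the one-line rule
$$Q(x,a)\leftarrow Q(x,a)+\alpha\,[\,r+\gamma V(x')-V(x)\,],$$
which is the case $\beta\equiv1$, attains $I^*$ exactly. In this regime no search over operators can improve the exponent, and neither can storing the data.

The difficulty is that the rule evaluates each transition against the current $V$ and then discards it. Its output therefore depends on the order of the data, and unusual orders are as relevant to the exponent as unusual frequencies. We prove that the order has only a *second-order* effect when $\beta\equiv1$. For a small gap, an unusual order is then never the likeliest cause of an error.

The closest earlier work concerns error averaging. The case $\beta\equiv1$ is the zero-temperature form of dynamic policy programming [2]. That such operators average their errors was shown in [2, 14, 19], and the first step of our proof adapts this idea. Known optimality results for model-free RL are of two kinds. Some hold up to constants and logarithms, in the worst case [6, 15] or instance by instance [13]. Others give the optimal covariance in a central limit theorem, as for Zap $Q$-learning [8] and averaged $Q$-learning [17]. Neither kind determines the misclassification exponent, and we show that averaged $Q$-learning can miss it by an unbounded factor. Divergence rates have been used to design sampling in ordinal optimization [10] and in MDPs [1, 12]. We know of no published model-free method that attains the optimal exponent when transitions are unknown.

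Our results comprise the lower bound, the maximal efficiency of $\beta\equiv1$, and the second-order bound, which holds for arbitrary data. Two converses then rule out every other fixed distribution of the coefficient. We use Bahadur's change of measure [3], the method of types [7], Hardy's inequality [11] and the ODE method [16].

## 2 Preliminaries

Fix finite sets $\mathbb X$ of states and $\mathbb A$ of actions, and a discount factor $\gamma\in[0,1)$. Let $H=1/(1-\gamma)$. A *transition* is a tuple $z=(x,a,r,x')$ with reward $r\in[0,1]$. For a table $Q$, write $V(x)=\max_aQ(x,a)$. An unlabeled norm is the supremum norm.

For a finitely supported distribution $\nu$ on transitions, $\nu(x)$ and $\nu(x,a)$ denote marginals, and $\nu(\cdot|x)$ and $\nu(\cdot|x,a)$ denote conditional laws. If every $\nu(x,a)$ is positive, the laws $\nu(\cdot|x,a)$ define an MDP $\mathcal M(\nu)$, and the laws $\nu(\cdot|x)$ define a stochastic matrix $K_\nu$ on $\mathbb X$. We write $\mathcal M(\nu)+s$ for the MDP with $s(x,a)$ added to the reward at $(x,a)$.

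A *problem* is such a distribution $\mu$ whose marginals on $x$ and $x'$ coincide and for which $K_\mu$ is irreducible. It is thus the stationary law of an MDP under a fixed behavior policy that tries every action. The data form one trajectory from a fixed initial state: $z_j=(x_j,a_j,r_j,x_j')\sim\mu(\cdot|x_j)$ and $x_{j+1}=x_j'$.

Let $V^*$ and $Q^*$ be the optimal values of $\mathcal M(\mu)$. We use four parameters of $\mu$:

- $\Delta$ is the smallest positive value of $V^*(x)-Q^*(x,a)$.
- $\sigma^2=\min_{x,a}\operatorname{Var}[r+\gamma V^*(x')\mid x,a]$.
- $d=\min_{x,a}\mu(x,a)$.
- $\tau$ is the least number $\ge1$ such that $\|u\|_1\le\tau\|u-uK_\mu\|_1$ for all row vectors $u$ with zero sum. It is finite by irreducibility.

$Q$-learning with a robust stochastic operator [18] changes only the visited entry:
$$Q_{j+1}(x_j,a_j)=(1-\alpha_j)Q_j(x_j,a_j)+\alpha_j\Big[r_j+\gamma V_j(x_j')-\beta_j\big(V_j(x_j)-Q_j(x_j,a_j)\big)\Big].\tag{1}$$
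Here $0\le Q_0\le H$ and $\alpha_j\in[0,1]$. The $\beta_j$ are bounded, nonnegative, and independent of each other and of the data. The Bellman operator is the case $\beta_j\equiv0$. After $k$ transitions, the output $\pi_k$ is any deterministic policy that is greedy for $Q_k$.

We always have $0\le V_j\le H$. Indeed, the new entry is at most a convex combination of the old entry and $r_j+\gamma V_j(x_j')\in[0,H]$. Equality holds if the old entry was greedy, and otherwise the greedy entry is untouched.

## 3 Maximally Efficient Operators

We first give the benchmark, then an operator that meets it, and then the converses. For distributions on transitions, define the divergence rate
$$D(\nu\|\mu)=\sum_z\nu(z)\log\frac{\nu(z|x)}{\mu(z|x)}.$$
For a deterministic policy $\pi$, let
$$I_\mu(\pi)=\inf\{D(\nu\|\mu):\ \nu\text{ is a problem whose only optimal policy is }\pi\}.$$
Let $I^*(\mu)$ be the minimum of $I_\mu(\pi)$ over the policies that are not optimal in $\mathcal M(\mu)$.

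**Definition 3.1.** A *procedure* maps $k$ transitions, possibly at random, to a deterministic policy $\pi_k$, for each $k$. Its *misclassification probability* $p_k(\mu)$ is the probability that $\pi_k$ takes a suboptimal action in some state. It is *consistent* if $p_k(\mu)\to0$ for every problem with a unique optimal policy.

**Definition 3.2.** A consistent procedure is *maximally efficient at* $\mu$ if $\lim_k\frac1k\log p_k(\mu)=-I^*(\mu)$.

The name is justified by the following version of Bahadur's bound [3]. It covers model-based methods, all sequences of operators, and all adaptive choices among them.

**Theorem 3.1.** *For every consistent procedure, problem $\mu$ and policy $\pi$,*
$$\liminf_{k\to\infty}\tfrac1k\log\mathbb P_\mu[\pi_k=\pi]\ge-I_\mu(\pi).$$

We call the operator with $\beta_j\equiv1$ *critical*. Our main result is that it meets this bound.

**Theorem 3.2.** *Run (1) for $k$ iterations with the critical operator and a constant learning rate $\alpha=\alpha(k)$, where $\alpha\to0$ and $k\alpha\to\infty$. This procedure is consistent. For a problem $\mu$ with $\sigma>0$, put*
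$$I_0=2^{-32}\,\frac{\sigma^4d^7}{\tau^4H^8}.$$
*Then, for every policy $\pi$,*
$$\limsup_{k\to\infty}\tfrac1k\log\mathbb P_\mu[\pi_k=\pi]\le-\min\{I_\mu(\pi),I_0\}.\tag{2}$$
*In particular, the procedure is maximally efficient at $\mu$ whenever $\Delta\le\sigma\sqrt{I_0}$.*

The conclusion is an equality of exponents at each such problem, with no limit $\Delta\to0$. The single choice $\alpha=k^{-1/2}$ works for all of them. The optimal policy need not be unique, and the trajectory may be periodic. Moreover, (2) is optimal for each wrong policy with $I_\mu(\pi)\le I_0$ separately. We have not optimized the threshold, but Section 4.2 shows that it cannot be removed.

The proof rests on a deterministic result. It assumes nothing about the source of the data, so it also covers the nonstationary errors from discretization that motivate [5, 18].

**Theorem 3.3.** *Split an arbitrary sequence of $k=nL$ transitions into $L$ consecutive blocks of length $n$. Let $\nu_0,\dots,\nu_{L-1}$ be their empirical distributions and $\bar\nu$ the average of these. Put*
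$$N=\frac1L\sum_b\|\nu_b-\bar\nu\|_1^2,\qquad\bar d=\min_{x,a}\bar\nu(x,a),$$
*and suppose $\bar d>0$. Run the critical operator with constant rate $0<\alpha\le1/n$, from a table with $Q_0\ge-H$ and $0\le V_0\le H$. Then the greedy policies of $Q_k$ are exactly the optimal policies of $\mathcal M(\bar\nu)+s$, for some $s$ with*
$$\|s\|\le25\Big(\frac H{\bar d}\Big)^3\Big(N+\alpha n+\frac1{\alpha k}\Big).\tag{3}$$
*The optimal state values of $\mathcal M(\bar\nu)+s$ lie in $[0,H]$.*

So the critical operator solves the empirical MDP without storing it, up to a reward shift that is *quadratic* in the fluctuations of the data over time. This explains Theorem 3.2. Fluctuations of mean square $N$ cost order $N$ in the exponent and buy a shift of order $N$. Buying the same shift through the overall frequencies costs only order $\sqrt{I^*}N$, which is less when $I^*$ is small.

For the converses, the learning rates are deterministic but may depend on $k$ and on the problem. We call them *regular* if, for every $T$ and all large $k$, some final stretch of iterations has rates summing to at least $T$, with the largest of these rates tending to zero as $k\to\infty$. This includes the rates of Theorem 3.2 and every fixed sequence with $\alpha_j\to0$ and $\sum_j\alpha_j=\infty$.

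**Theorem 3.4.** *Let the $\beta_j$ be identically distributed with mean one and positive variance, and let the learning rates be regular. If $K_\mu$ is aperiodic, then every policy with $I_\mu(\pi)<\infty$ satisfies*
$$\lim_{k\to\infty}\tfrac1k\log\mathbb P_\mu[\pi_k=\pi]=0.$$

**Theorem 3.5.** *Fix $\gamma\in(0,1)$, $\bar\beta\in[0,1)$ and $\varepsilon>0$. There is a problem $\mu$ with three states and two actions, satisfying $0<\Delta\le\sigma\sqrt{I_0}$ and $I^*(\mu)>0$, such that*
$$\liminf_{k\to\infty}\tfrac1k\log p_k(\mu)\ge-\varepsilon I^*(\mu)\tag{4}$$
*for all identically distributed $\beta_j$ with mean $\bar\beta$ and all regular learning rates.*

*For $\bar\beta=0$, (4) also holds for the consistent Bellman operator of [5]. It further holds for averaged $Q$-learning, which uses $\alpha_j=(j+1)^{-\omega}$ with $0<\omega<1$ and acts greedily for $\frac1k\sum_{j<k}Q_j$.*

By Theorem 3.4, a coefficient uniform on $[0,2)$ loses exponential decay of the error altogether. A slight upward bias in the operator's own random numbers is not exponentially unlikely at any fixed rate, and it suffices to lock in a wrong action. By Theorem 3.5, an operator with mean below one can need $1/\varepsilon$ times as much data as the critical operator at high confidence, even with learning rates tuned to the problem. Hence the point mass at one is the only fixed distribution in the family of [18] for which the conclusion of Theorem 3.2 holds.

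## 4 Examples

The first example is the problem of Theorem 3.5. The second marks the limit of Theorem 3.2.

### 4.1 A Noisy Action Downstream

The states are $0,1,2$ and the actions are $0,1$, chosen with equal probability. In state $0$, action $a$ leads to state $1+a$. In states $1$ and $2$, either action leads to each of the other two states with probability $1/2$.

Fix $\eta,\theta\in(0,1/2]$. The reward is $\frac12+\eta\zeta$, except at the pair $(2,1)$, where it is $\frac12+\frac12\zeta$. The random sign $\zeta=\pm1$ is independent of the next state. Its mean is $0$ under action $0$ and $-\theta$ under action $1$.

Action $0$ is the unique optimal action in each state, and $V^*\equiv H/2$. The chain is aperiodic and every pair has frequency $1/6$. Also $\tau=1$, $\Delta=\eta\theta$ and $\sigma^2\ge3\eta^2/4$. For fixed $\eta$, the critical operator is therefore maximally efficient for all small $\theta$.

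A short lucky spell at $(2,1)$ raises $V(2)$, and with it $Q(0,1)$. When $\bar\beta<1$ this excess decays, but for small $\eta$ what remains of it still reverses the decision in state $0$.

### 4.2 A Large Action Gap

Take one state, $\gamma=0$, and two equally likely actions. Action $0$ pays $0$ with a small probability $p$ and pays $1$ otherwise. Action $1$ pays $0.9$ or $0.95$ with equal probability. For action $1$ to become optimal at finite divergence, action $0$ must pay $0$ with probability at least $0.05$. Writing $\mathrm{kl}$ for the binary relative entropy,
$$I^*\ge\min_{w\in[0,1]}\big[\mathrm{kl}(w,\tfrac12)+w\,\mathrm{kl}(0.05,p)\big],$$
and the right side tends to $\log2$ as $p\to0$.

Under the critical operator, $Q_j(1)\ge-0.1\alpha k$ always. Suppose the data end with $\lceil3/\alpha\rceil$ zero rewards from action $0$, followed by $\lceil k/8\rceil$ uses of action $1$. The first stretch brings $Q(0)$ below $0.05$. The second raises $Q(1)$ by at least $0.85\alpha$ per step until it exceeds $0.05$, and it then stays above $0.05$. For large $k$ the output is wrong. Hence $p_k\ge2^{-k/8-o(k)}$, and the critical operator is not maximally efficient here when $p$ is small.

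## 5 Conclusions

For small action gaps, the maximally efficient operator sought by Bellemare et al. [5] and by Lu, Squillante and Wu [18] exists. It is deterministic and does not depend on the MDP. With one table of action values it matches the best error exponent of any consistent method, because the order of the data affects it only to second order.

Our efficiency results are asymptotic and assume a fixed behavior policy. They do not contradict the finite-budget, $\epsilon$-greedy experiments of [18]. The sharp threshold on the action gap and the case of adaptive exploration remain open.

## A Proofs of Theoretical Results

### A.1 Proof of Theorem 3.1

Let $\nu$ be a problem whose only optimal policy is $\pi$, with $D=D(\nu\|\mu)<\infty$. Let $S_k=\sum_{j<k}\log[\nu(z_j|x_j)/\mu(z_j|x_j)]$. For every $\varepsilon>0$,
$$\mathbb P_\mu[\pi_k=\pi]\ge e^{-k(D+\varepsilon)}\,\mathbb P_\nu[\pi_k=\pi,\ S_k\le k(D+\varepsilon)].$$
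The last probability tends to one, by consistency and the ergodic theorem. Let $\varepsilon\to0$ and take the infimum over $\nu$. ∎

### A.2 Proof of Theorem 3.2

We use Theorem 3.3, which is proved independently in Section A.3. Call a distribution on transitions *$\epsilon$-balanced* if its marginals on $x$ and $x'$ are within $\epsilon$ in $\ell_1$.

**Lemma A.1.** *Let each row of the stochastic matrix $K$ be within $1/(2\tau)$ in $\ell_1$ of the same row of $K_\mu$. Then $K$ has a unique stationary distribution. If $\nu$ and $\nu'$ are $\epsilon$-balanced and $K_{\nu'}=K$, then*
$$\|\nu-\nu'\|_1\le3\tau\delta+4\tau\epsilon,\quad\text{where}\quad\delta=\sum_x\nu(x)\|\nu(\cdot|x)-\nu'(\cdot|x)\|_1\le\sqrt{2D(\nu\|\nu')}.$$

*Proof.* If $u$ has zero sum, then $\|u\|_1\le\tau\|u-uK\|_1+\frac12\|u\|_1$. So $\|u\|_1\le2\tau\|u-uK\|_1$, which gives uniqueness.

Let $p$ and $p'$ be the marginals of $\nu$ and $\nu'$ on $x$. Then $\|p-pK\|_1\le\delta+\epsilon$ and $\|p'-p'K\|_1\le\epsilon$, so $\|p-p'\|_1\le2\tau(\delta+2\epsilon)$. Now use $\|\nu-\nu'\|_1\le\delta+\|p-p'\|_1$. The bound on $\delta$ follows from the inequalities of Pinsker and Jensen. ∎

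Take $n=\lceil\alpha^{-1/2}\rceil$ and $L=\lfloor k/n\rfloor$. Then $n\to\infty$, $\alpha n\to0$ and $nL/k\to1$. Split the last $nL$ transitions into blocks as in Theorem 3.3. For large $k$, the fewer than $n$ earlier steps leave every entry at least $-H$, so that theorem applies. Each $\nu_b$ is $2/n$-balanced, and so is $\bar\nu$. Below, every $o(1)$ term and every requirement that $k$ be large is uniform over sample paths.

**Step 1: the cost of a path.** Define
$$C=\frac1L\sum_bD(\nu_b\|\mu),\qquad J=\frac1L\sum_bD(\nu_b\|\bar\nu).$$
Splitting the logarithm gives
$$C=D(\bar\nu\|\mu)+J.\tag{5}$$

Given its first state, a block with empirical distribution $\nu$ has $\mu$-probability equal to $e^{-nD(\nu\|\mu)}$ times its probability under the laws $\nu(\cdot|x)$. Hence, given the past, $\nu_b=\nu$ has probability at most $e^{-nD(\nu\|\mu)}$. There are at most $(n+1)^{L|\operatorname{supp}\mu|}=e^{o(k)}$ possible sequences $(\nu_b)$. Therefore, for each $c\ge0$,
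$$\mathbb P_\mu[C\ge c]\le e^{-kc+o(k)}.\tag{6}$$

**Step 2: cheap paths give small shifts.** Let $\Lambda\ge4\tau/d$, and suppose $C\le d/(64\Lambda^2)$. Lemma A.1 gives
$$\|\bar\nu-\mu\|_1\le3\tau\sqrt{2C}+o(1)\le d/2,\tag{7}$$
so $\bar d\ge d/2$.

Let $\kappa_x$ be the relative entropy of $\bar\nu(\cdot|x)$ with respect to $\mu(\cdot|x)$. Then $\kappa_x\le2C/d$. By the chain rule, the same bound holds for the laws conditioned on a pair. With Pinsker's inequality,
$$\kappa_x\le\frac1{32\Lambda^2},\qquad\|\bar\nu(\cdot|x)-\mu(\cdot|x)\|_1\le\frac1{4\Lambda},\qquad\|\bar\nu(\cdot|x,a)-\mu(\cdot|x,a)\|_1\le\frac1{4\Lambda}.\tag{8}$$
Lemma A.1 therefore applies to $\nu_b$ and $\bar\nu$, and gives $N\le18\tau^2J+o(1)$. By Theorem 3.3, $\pi_k$ is optimal in $\mathcal M(\bar\nu)+s$ with
$$\|s\|\le3600\,\tau^2H^3d^{-3}J+o(1).\tag{9}$$

By (6), $C\to0$ in probability. So $\bar\nu\to\mu$ and $s\to0$ in probability, by (7) and (9). A unique optimal policy is stable under small changes of the MDP. This proves consistency.

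**Step 3: absorbing the shift into the model.** Now let $\sigma>0$ and take
$$\Lambda=2^{13}\tau^2H^4/(\sigma^2d^3).$$
Then $d/(64\Lambda^2)=I_0$, and $\Lambda\ge4\tau/d$ because $\sigma\le H$. Suppose $C\le I_0$.

Let $W$, with values in $[0,H]$, be the optimal value function of $\mathcal M(\bar\nu)+s$. Lower $s$ by $1/n$ at all pairs not used by $\pi_k$. This leaves $W$ unchanged and makes $\pi_k$ the only optimal policy. By (9) and $\Lambda J\le1/(64\Lambda)$, for large $k$,
$$u:=\frac{2H\|s\|}{\sigma^2}\le\Lambda J+o(1)\le\frac1{32\Lambda}.\tag{10}$$

By (8), the Bellman operators of $\mathcal M(\mu)$ and $\mathcal M(\bar\nu)+s$ differ at $V^*$ by at most $\|s\|+H/(4\Lambda)\le H/(2\Lambda)$. So $\|W-V^*\|\le H^2/(2\Lambda)$.

Put $Y(z)=r+\gamma W(x')\in[0,H]$. Let $\bar Y(x,a)$ and $\bar\sigma^2(x,a)$ be its mean and variance under $\bar\nu(\cdot|x,a)$. A variance is half the mean squared difference of two independent copies. Using this and (8),
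$$\bar\sigma^2(x,a)\ge\sigma^2-\frac{H^2}{4\Lambda}-2H\|W-V^*\|\ge\sigma^2-\frac{2H^3}\Lambda\ge\frac{\sigma^2}2.$$
Define
$$\nu'(z|x)=\bar\nu(z|x)\,(1+\phi(z)),\qquad\phi(z)=s(x,a)\,\frac{Y(z)-\bar Y(x,a)}{\bar\sigma^2(x,a)}.\tag{11}$$
We have $|\phi|\le u<1$, and $\phi$ has mean zero given $(x,a)$. So these are probability laws with the same action probabilities as $\bar\nu$. They change the mean of $Y$ at $(x,a)$ by exactly $s(x,a)$. Hence $W$ solves their Bellman equation, with $\pi_k$ as the only maximizer.

The rows of their state kernel are within $1/(4\Lambda)+u\le1/(2\tau)$ of those of $K_\mu$. By Lemma A.1 the kernel has a unique stationary distribution, which completes the definition of $\nu'$, and
$$\|\bar\nu-\nu'\|_1\le3\tau u+o(1)<d/2.\tag{12}$$
Every pair thus has positive mass under $\nu'$. A chain whose unique stationary distribution is positive is irreducible. So $\nu'$ is a problem whose only optimal policy is $\pi_k$.

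**Step 4: the new model costs no more than the path.** Let $\kappa'_x$ be the relative entropy of $\nu'(\cdot|x)$ with respect to $\mu(\cdot|x)$. Since $\log(1+\phi)\le\phi$,
$$\kappa'_x\le\kappa_x+\sum_z\bar\nu(z|x)\phi(z)^2+\sum_z\bar\nu(z|x)\phi(z)\log\frac{\bar\nu(z|x)}{\mu(z|x)}.\tag{13}$$
For probability vectors $p$ and $q$, the inequality $p\log(q/p)\le q-p$ gives
$$\sum p\,|\log(p/q)|\le\sum p\log(p/q)+\|p-q\|_1.$$
So $\kappa'_x\le\kappa_x+u\,[u+\kappa_x+1/(4\Lambda)]$. Average over $\nu'(x)$ and use (8), (10) and (12):
$$D(\nu'\|\mu)\le D(\bar\nu\|\mu)+u\Big[\frac1{32\Lambda}+\frac{3\tau+1}{32\Lambda^2}+\frac1{4\Lambda}\Big]+o(1).$$
The bracket is at most $1/\Lambda$, and $u/\Lambda\le J+o(1)$ by (10). With (5), we obtain
$$I_\mu(\pi_k)\le D(\nu'\|\mu)\le C+o(1)\qquad\text{whenever }C\le I_0.$$
Thus $\pi_k=\pi$ implies $C\ge\min\{I_\mu(\pi),I_0\}-o(1)$, and (6) gives (2).

**Step 5: small gaps.** Suppose $\Delta\le\sigma\sqrt{I_0}$. Let $\pi$ use a pair with gap $\Delta$ in one state, and optimal actions elsewhere. Set $s=\Delta$ at that pair, $s=0$ at the other pairs of $\pi$, and $s=-\Delta$ at all remaining pairs.

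Apply (11) with $\mu$ in place of $\bar\nu$ and with $W=V^*$. Here $|\phi|\le H\Delta/\sigma^2<1$. The result is therefore a problem with the same support as $\mu$, and its only optimal policy is $\pi$. By (13), its divergence rate is at most $\Delta^2/\sigma^2$. Hence $I^*(\mu)\le I_0$.

Summing (2) over the finitely many suboptimal policies gives $\limsup_k\frac1k\log p_k(\mu)\le-I^*(\mu)$. Theorem 3.1 gives the matching lower bound. ∎

### A.3 Proof of Theorem 3.3

Define
$$F_\nu V(x,a)=\sum_{r,x'}\nu(x,a,r,x')\,[\,r+\gamma V(x')-V(x)\,].$$
This is linear in $\nu$ and affine in $V$. Put $F=F_{\bar\nu}$, $h=\alpha n\le1$, $t=hL=\alpha k$ and $\Theta=H/\bar d\ge1$. Let $q_b=Q_{bn}$, $v_b=V_{bn}$ and $\epsilon_b=\|\nu_b-\bar\nu\|_1$. For a sequence $y$, let $\langle y\rangle=(\frac1L\sum_{b<L}\|y_b\|^2)^{1/2}$.

Each update moves one entry by at most $\alpha H$, so $\|V_j-v_b\|\le hH$ throughout block $b$. Therefore
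$$q_{b+1}=q_b+h(Fv_b+\xi_b),\qquad\xi_b=(F_{\nu_b}-F)v_b+\omega_b,\qquad\|\omega_b\|\le2hH.\tag{14}$$
In particular $\|\xi_b\|\le H(\epsilon_b+2h)$, and $\langle\xi\rangle\le H(\sqrt N+2h)$.

**Step 1: each table solves a shifted MDP.** For $b\ge1$, let $\bar v_b$ and $\bar\xi_b$ be the averages over blocks $0,\dots,b-1$. Summing (14) gives
$$F\bar v_b(x,a)+\rho_b(x,a)=\frac{q_b(x,a)-v_b(x)}{hb},\qquad\rho_b(x,a)=\bar\xi_b(x,a)+\frac{q_0(x,a)-v_b(x)}{hb}.\tag{15}$$
The right side of the first equation is nonpositive, and it vanishes exactly at the greedy actions. Dividing by $\bar\nu(x,a)$ preserves both facts. So $\bar v_b$ solves the Bellman equation of $\mathcal M(\bar\nu)+s_b$, where $s_b(x,a)=\rho_b(x,a)/\bar\nu(x,a)$. The optimal actions of this MDP are the greedy actions of $q_b$. Also $0\le\bar v_b\le H$ and
$$\|s_b\|\le\bar d^{-1}\big(\|\bar\xi_b\|+2H/(hb)\big).\tag{16}$$

**Step 2: the state values stay near the empirical optimum.** Let $\hat V$ and $\hat Q$ be the optimal values of $\mathcal M(\bar\nu)$, and let $\hat A(x,a)=\hat V(x)-\hat Q(x,a)\in[0,H]$. Let $g_b$ be the largest value of $\hat A$ at a greedy pair of $q_b$.

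A reward shift $s$ moves the optimal values by at most $H\|s\|$. So $g_b\le\min\{H,2H\|s_b\|\}$, and (16) gives
$$g_b\le2\Theta\|\bar\xi_b\|+H\min\{1,4\Theta/(hb)\}.$$
For $b=0$ we read this as $g_0\le H$, with $\bar\xi_0=0$. Hardy's inequality states that the running averages of a sequence have at most twice its $\ell_2$ norm, so $\langle\bar\xi\rangle\le2\langle\xi\rangle$. Also $\sum_{b\ge0}\min\{1,c/b\}^2\le3c$ for $c\ge1$. Hence
$$\langle g\rangle\le4\Theta\langle\xi\rangle+H\sqrt{12\Theta/t}.$$

Let $e_b=v_b-\hat V$. For a pair with $w=\bar\nu(x,a)$,
$$e_b(x)+hFv_b(x,a)=(1-hw)e_b(x)+hw\gamma\,\mathbb E_{\bar\nu}[e_b(x')\mid x,a]-hw\hat A(x,a).$$
The first two terms on the right have total magnitude at most $(1-h/\Theta)\|e_b\|$. The increment $v_{b+1}(x)-v_b(x)$ is at most the increment of $q$ at an action greedy for $q_{b+1}$. It is at least the increment at an action greedy for $q_b$. So (14) gives
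$$\|e_{b+1}\|\le(1-h/\Theta)\|e_b\|+h(\|\xi_b\|+g_b).$$
Unroll this recursion, and use $\|e_0\|\le H$ and Young's convolution inequality:
$$\langle e\rangle\le H\sqrt{\Theta/t}+\Theta(\langle\xi\rangle+\langle g\rangle)\le5H\Theta^2\big(\sqrt N+2h+t^{-1/2}\big).\tag{17}$$

**Step 3: the first-order term cancels.** By linearity, $\sum_b(F_{\nu_b}-F)\hat V=0$. Moreover, $(F_{\nu_b}-F)v_b$ differs from $(F_{\nu_b}-F)\hat V$ by at most $2\epsilon_b\|e_b\|$. By Cauchy–Schwarz,
$$\|\bar\xi_L\|\le2\sqrt N\,\langle e\rangle+2hH.$$
Insert (17), and use $2h\sqrt N\le N+h$ and $2\sqrt{N/t}\le N+1/t$. Then (16) gives $\|s_L\|\le25\Theta^3(N+h+1/t)$, which is (3). ∎

### A.4 Proof of Theorem 3.4

This proof and the next use three standard tools.

*Change of measure.* Suppose a law $\mathbb P'$ of the data and coefficients has relative entropy at most $S$ with respect to the true law. By data processing,
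$$\mathbb P'[E]\ge\tfrac12\quad\Longrightarrow\quad\mathbb P_\mu[E]\ge\tfrac14e^{-2S}.\tag{18}$$

*A moment bound.* Suppose the coefficients before iteration $j$ have mean $1-\lambda$, with $0<\lambda\le1$. By (1), an entry updated at iteration $i$ satisfies
$$0\le H-Q_{i+1}\le(1-\alpha_i+\alpha_i\beta_i)(H-Q_i)+\alpha_iH.$$
Conditioning on the data and inducting gives $\mathbb E[H-Q_j(x,a)]\le H/\lambda$. By Markov's inequality,
$$\|Q_j\|\le\Gamma:=4|\mathbb X||\mathbb A|H/\lambda\quad\text{with probability at least }3/4.\tag{19}$$

*The mean ODE.* The *length* of an interval of iterations is the sum of its learning rates. Consider intervals whose length tends to a finite limit and whose largest rate tends to zero. Suppose the data on them follow an aperiodic problem $\nu$, and the coefficients have a fixed bounded law with mean $1-\lambda$, for any real $\lambda$. Then the table follows the solution of
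$$\dot q(x,a)=F_\nu v(x,a)+\lambda\,\nu(x,a)\,[v(x)-q(x,a)],\qquad v(x)=\max_aq(x,a),\tag{20}$$
with an error tending to zero in probability. This is uniform over starting states and over starting tables with $\|Q\|\le\Gamma$ and $0\le V\le H$.

To see this, note that the increments are $O(\alpha_j(1+\|Q_j\|))$, so the table stays bounded. Cut the interval into pieces of length about $\epsilon$. Freezing the table on one piece causes an error $O(\epsilon^2)$. Since correlations decay geometrically, the frozen increment differs from its stationary mean by a term with second moment $O(\sum\alpha_j^2)=o(1)$. We thus have an Euler scheme for the Lipschitz equation (20). Gronwall's inequality and $\epsilon\to0$ give the claim. It follows that (20) preserves $0\le v\le H$, and that the claim extends to a fixed number of consecutive intervals with different $\nu$ and $\lambda$.

**The construction.** Choose a problem $\nu$ with $D(\nu\|\mu)<\infty$ whose only optimal policy is $\pi$. After mixing in a small multiple of $\mu$, we may assume that $\nu$ has the same support as $\mu$, so it is aperiodic. Let $c_\nu<\infty$ bound the relative entropies of $\nu(\cdot|x)$ with respect to $\mu(\cdot|x)$.

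For small $\lambda>0$, reweight the law of $\beta$ by the density $1\pm\lambda(\beta-1)/\operatorname{Var}[\beta]$. This changes the mean to $1\pm\lambda$, at relative entropy at most $\lambda^2/\operatorname{Var}[\beta]$. Let $\Gamma$ be as in (19).

Consider the equation $\dot q=F_\nu v$ on $[0,\ell]$, with $\|q(0)\|\le\Gamma$. Then $q(\ell)=q(0)+\ell F_\nu\bar v$, where $\bar v$ is the time average of $v$. As in (15), $\bar v$ is the optimal value function of $\mathcal M(\nu)$ with rewards shifted by $O(1/\ell)$. So $q(\ell)=\ell F_\nu V_\nu^*+O(1)$, where $V_\nu^*$ is optimal for $\mathcal M(\nu)$. Since $F_\nu V_\nu^*$ is negative off $\pi$, we can fix $\ell$ so that, for all such initial tables, at time $\ell$,
$$q(x,a)\le-2H/\lambda\qquad\text{whenever }a\ne\pi(x).\tag{21}$$

Fix an integer $m$. By regularity, the final iterations form $m$ consecutive intervals of length $\ell+o(1)$ with vanishing rates. One of them contains at most $k/m$ iterations. Define $\mathbb P'$ as follows:

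- Before this interval, the data follow $\mu$ and the coefficients have mean $1-\lambda$.
- During it, the data follow $\nu$ and the coefficients have their original law.
- After it, the data follow $\mu$ and the coefficients have mean $1+\lambda$.

By (19), with probability at least $3/4$ the interval starts with $\|Q\|\le\Gamma$, and the ODE then reaches (21). In the last phase $\dot q(x,a)\le\mu(x,a)[H+\lambda q(x,a)]$, so (21) persists. As $V_k\ge0$, we get $\mathbb P'[\pi_k=\pi]\ge1/2$ for large $k$.

The relative entropy of $\mathbb P'$ is at most $k(\lambda^2/\operatorname{Var}[\beta]+c_\nu/m)$. Apply (18), then let $m\to\infty$ and $\lambda\to0$. ∎

### A.5 Proof of Theorem 3.5

Use the problem of Section 4.1 with
$$\lambda=1-\bar\beta,\qquad\ell=3/\lambda,\qquad m=\lceil2^{14}H^2/\varepsilon\rceil,\qquad\eta=\gamma e^{-2m\ell}/6.$$
Take $\theta$ small enough that $\Delta\le\sigma\sqrt{I_0}$.

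**The benchmark.** We claim that
$$I^*(\mu)\ge2^{-11}\theta^2/H^2.\tag{22}$$
Let $\nu$ be a problem with $D(\nu\|\mu)\le2^{-11}\theta^2/H^2$. Lemma A.1 gives $\nu(x,a)\ge1/12$. By the chain rule and Pinsker's inequality, the mean of $\zeta$ at each pair then moves by at most $\theta/(8H)$.

Under $\nu$, the policy that always takes action $0$ therefore has values within $\eta\theta/8$ of $H/2$. Taking action $1$ once and then following it is worth at most $H/2-3\eta\theta/4$. So this policy remains optimal, which proves (22).

**The lucky spell.** Divide all lengths by $6$, which removes the common factor $\mu(x,a)$ from (20). Take a final window of length $T+o(1)$, where $T$ is much larger than $m\ell$. Divide its last $m\ell$ units into $m$ intervals of length $\ell+o(1)$. One of them, the *spell*, contains at most $k/m$ iterations.

Let $\mathbb P'$ change the mean of $\zeta$ at $(2,1)$ from $-\theta$ to $\theta$ during the spell, and change nothing else. Its relative entropy is at most
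$$\frac km\,\theta\log\frac{1+\theta}{1-\theta}\le\frac{3\theta^2k}m.\tag{23}$$

By (19), the window starts with $\|Q\|\le\Gamma$ with probability at least $3/4$. We solve (20) from such a table. Let
$$G_x=q(x,1)-q(x,0),\qquad y=q(2,0)-q(1,0),\qquad w=v(2)-v(1)=y+G_2^+-G_1^+.$$
With $b=1-\lambda+\gamma/2>0$, the equations are
$$\dot G_0=\gamma w-\eta\theta-\lambda G_0,\qquad\dot G_1=-\eta\theta-\lambda G_1,$$
$$\dot G_2=\pm\theta/2-\lambda G_2,\qquad\dot y=-bw-\lambda y,$$
where the plus sign holds during the spell.

Write $o_T(1)$ for terms that vanish as $T\to\infty$, uniformly over the initial table. The function $Z=G_0+\gamma y/b$ satisfies $\dot Z=-\eta\theta-\lambda Z$. With $c=1+\gamma/2$, we have $\dot y=-cy-b(G_2^+-G_1^+)$. Finally, $G_1^+(t)\le2\Gamma e^{-\lambda t}$. Solving for $Z$ and $y$ gives
$$G_0(T)=-\frac{\eta\theta}\lambda+\gamma\int_0^Te^{-c(T-t)}G_2^+(t)\,dt+o_T(1).\tag{24}$$

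At time $u$ into the spell, $G_2=\frac\theta{2\lambda}(1-2e^{-\lambda u})+o_T(1)$. For large $T$ this exceeds $\theta/(3\lambda)$ on the last third of the spell, which has length at least one. Since $c\le2$,
$$G_0(T)\ge\frac\theta\lambda\Big(\frac{\gamma e^{-2m\ell}}3-\eta\Big)+o_T(1)=\frac{\eta\theta}\lambda+o_T(1).$$
Fix $T$ so that $G_0(T)\ge\eta\theta/(2\lambda)$. For large $k$, action $1$ is then chosen in state $0$ with $\mathbb P'$-probability at least $1/2$. By (18), (22) and (23),
$$\liminf_{k\to\infty}\tfrac1k\log p_k(\mu)\ge-6\theta^2/m\ge-\varepsilon I^*(\mu).$$

**The two variants.** The consistent Bellman operator differs from the Bellman operator only on transitions with $x'=x$, and this problem has none.

For averaged $Q$-learning we have $\lambda=1$ and $0\le Q_j\le H$. Let the spell consist of the first $\lfloor k/m\rfloor$ iterations. A window of fixed length $T$ contains $O(k^\omega)$ iterations. So all but $o(k)$ indices $j$ end such a window that starts after iteration $\sqrt k$ and lies entirely inside or entirely outside the spell.

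Apply (24) to these windows and let $T\to\infty$. The integral tends to $\theta/(2c)$ inside the spell and to $0$ outside it. Hence, in $\mathbb P'$-probability,
$$\frac1k\sum_{j<k}\big[Q_j(0,1)-Q_j(0,0)\big]\longrightarrow-\eta\theta+\frac{\gamma\theta}{2cm}.$$
The limit is positive because $\eta=\gamma e^{-6m}/6<\gamma/(4m)$. The same change of measure then gives (4). ∎
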